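\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\rel}{\mathrel{\triangleleft}}

\begin{document}

\title{A Short Proof that Bernays-Sch\"onfinkel-Ramsey\\ with Simple Bounds is NEXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
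\maketitle

\begin{abstract}
Voigt and Weidenbach showed that satisfiability of Bernays-Sch\"onfinkel-Ramsey clause sets stays NEXPTIME-complete when real variables may be compared with numerals and Skolem constants. We derive their upper bound from one elementary lemma. A clause set with at most $n$ constants of each sort is satisfiable over the reals if and only if it has a model over the chain $0<1<\dots<2n$, with at most $n$ elements of the free sort, in which the arithmetic constants are odd and the numerals keep their order. The clauses are never transformed, and the decision procedure only has to compare numerals, which we assume to take polynomial time. Hardness is inherited from Lewis's theorem, as in the original proof.
\end{abstract}


\section{Introduction}\label{section:Introduction}

A first-order sentence belongs to the Bernays-Sch\"onfinkel-Ramsey (BSR) fragment if it has the shape $\exists^*\forall^*\varphi$, where $\varphi$ is quantifier-free, may use equality, and has no function symbols other than constants. Lewis showed that its satisfiability problem is NEXPTIME-complete~\cite{Lewis}. Voigt and Weidenbach added real-valued variables with \emph{simple bounds} $x\rel c$, where $c$ is a numeral or a Skolem constant and ${\rel}\in\{<,\leq,=,\neq,\geq,>\}$. Their main theorem says that satisfiability for the resulting fragment BSR(SB) is still NEXPTIME-complete~\cite[Theorem~11 and Corollary~12]{VW}.

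Their proof transforms the clause set into a ground one. It normalizes clauses by Fourier-Motzkin elimination, groups argument positions into classes, and introduces axiomatized constants such as ``slightly above $c$''. It then eliminates the real variables one at a time, shows that each step preserves the hypotheses of the next, and finally instantiates the remaining variables. Later treatments of related fragments also go through instantiation~\cite{HVW,Hammer,SortedHammer}, or through uniform models over the reals and a solver for linear arithmetic~\cite{Voigt}.

We leave the clauses as they are and replace the real line by a finite chain, on which even the numerals get new values. For example, take the clauses
\[
	x>c \;\to\; P(x) \qquad\text{and}\qquad y<7 \,\wedge\, P(y) \;\to\; \Box ,
\]
where $c$ is a Skolem constant and $\Box$ is falsity. They hold on the chain $\{0,1,2,3,4\}$ if we read the numeral $7$ as $1$, the constant $c$ as $3$, and $P$ as $\{4\}$. To return to the reals, give $c$ any value above $7$, say $8$, and consider the map
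\[
\begin{array}{c|ccccc}
	r    & r<7 & r=7 & 7<r<8 & r=8 & r>8\\ \hline
	h(r) & 0   & 1   & 2     & 3   & 4
\end{array}
\]
A real $r$ satisfies the same bounds as $h(r)$ does on the chain. Hence $P:=h^{-1}(\{4\})=(8,\infty)$ is a model over the reals.

The general case needs nothing more (Lemma~\ref{lemma:Grid}). It covers the whole fragment, including Skolem constants, equality on the free sort, and predicates of any arity over both sorts. Provided that numerals can be compared in polynomial time, the upper bound follows by guessing a finite structure and evaluating the input in it (Theorem~\ref{theorem:Complexity}). Cutting the line at the constants and defining predicates through a projection are known ideas, see in particular~\cite{BMS,GdM,VW,Voigt}. Our contribution is to use the finite chain itself as the certificate. This removes the normal form, the fresh constants and their axioms, the instantiation, and the arithmetic solver.

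Section~\ref{section:Definitions} fixes the notation, and Sections~\ref{section:Grid} and~\ref{section:Complexity} contain the complete proof. The only result we import is Lewis's lower bound for pure first-order logic, which \cite{VW} uses in the same way. Section~\ref{section:Instantiation} and the appendix are not needed for the main theorem. They show that the economical ground instantiation of~\cite{VW} has a short proof as well. Section~\ref{section:Conclusion} discusses earlier work in more detail.


\section{Basic Definitions}\label{section:Definitions}

There are two sorts, the \emph{base sort} $\R$ and the \emph{free sort} $\Sf$. A \emph{term} is a variable or a constant. A base-sort constant is either a \emph{numeral}, which we identify with a real number, or a \emph{Skolem constant}. Each argument position of a predicate symbol has one of the two sorts.

\begin{definition}[BSR(SB) Clauses]\label{definition:Syntax}
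An \emph{atomic constraint} has the form $s\rel c$, where $s$ is a base-sort term, $c$ is a base-sort constant, and ${\rel}\in\{<,\leq,=,\neq,\geq,>\}$. A \emph{free atom} is an equation $s\approx s'$ between free-sort terms, or a well-sorted atom $P(s_1,\dots,s_m)$ whose base-sort arguments are variables. A \emph{clause} $\Lambda\;\|\;\Gamma\to\Delta$ consists of a finite multiset $\Lambda$ of atomic constraints and finite multisets $\Gamma,\Delta$ of free atoms. It stands for the universal closure of $\bigwedge\Lambda\wedge\bigwedge\Gamma\to\bigvee\Delta$.
\end{definition}

This includes all clauses of~\cite[Definition~1]{VW}. The symbols $\alpha_{-\infty}$ and $\alpha_{d+\varepsilon}$ admitted there get their intended meaning only through axioms, so they are ordinary Skolem constants. All clause sets are finite.

An \emph{interpretation} $\A$ for a clause set $N$ has nonempty domains $\R^\A\subseteq\Real$ and $\Sf^\A$, which we regard as disjoint. It gives a value $c^\A$ to every constant of $N$, \emph{numerals included}, and a relation $P^\A$ to every predicate symbol of $N$, respecting sorts. The symbols $\rel$ have their usual meaning on $\R^\A$, and $\approx$ is identity. We call $\A$ a \emph{model} of $N$ if every clause of $N$ is true under every assignment of elements of these domains to its variables. We call $\A$ \emph{hierarchic} if $\R^\A=\Real$ and $q^\A=q$ for every numeral $q$. The set $N$ is \emph{satisfiable} if it has a hierarchic model.


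\section{Finite Domains for the Base Sort and the Free Sort}\label{section:Grid}

A simple bound can only tell whether a value lies below, at, or above a constant. A finite substitute for the real line therefore needs a place for each constant and a place in each gap around them. We reserve odd numbers for the former and even numbers for the latter.

\begin{definition}[Grid Models]\label{definition:Grid}
A model $\Gr$ of $N$ is an \emph{$n$-grid model} if
\begin{enumerate}[label=(\roman*), noitemsep]
	\item\label{grid:Domain} $\R^\Gr=\{0,1,\dots,2n\}$ and $\Sf^\Gr$ has at most $n$ elements,
	\item\label{grid:Odd} $c^\Gr$ is odd for every base-sort constant $c$ of $N$, and
	\item\label{grid:Order} $p^\Gr<q^\Gr$ for all numerals $p<q$ of $N$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lemma:Grid}
Let $n\geq 1$ and let $N$ be a clause set with at most $n$ constants of each sort. Then $N$ is satisfiable if and only if it has an $n$-grid model.
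\end{lemma}

\begin{proof}
Let $\A$ be a hierarchic model of $N$. Choose reals $t_0<t_1<\dots<t_{2n}$ such that the values of the base-sort constants are among $t_1,t_3,\dots,t_{2n-1}$. Restrict $\A$ to these $2n+1$ reals and to the values of the free-sort constants, or to one arbitrary free element if there is no such constant. Clauses are universal sentences, so the restriction is still a model. Renaming each $t_i$ to $i$ preserves the order and yields an $n$-grid model.

Conversely, let $\Gr$ be an $n$-grid model. Put $t_{q^\Gr}:=q$ for every numeral $q$. By \ref{grid:Odd} and \ref{grid:Order}, this assigns strictly increasing reals to some of the odd indices. Since $\Real$ is dense and has no endpoints, we can fill in the others so that $t_1<t_3<\dots<t_{2n-1}$. Let $t_{-1}:=-\infty$ and $t_{2n+1}:=+\infty$, and define $h:\Real\to\{0,\dots,2n\}$ by
\[
	h(r):=i \quad\text{if $i$ is odd and $r=t_i$, or if $i$ is even and $t_{i-1}<r<t_{i+1}$.}
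\]
For $j\in\{1,3,\dots,2n-1\}$, the map $h$ sends $t_j$ to $j$, smaller reals below $j$, and larger reals above $j$. Hence, for all six relations,
\begin{equation}\label{eq:Bounds}
	r\rel t_j \quad\Longleftrightarrow\quad h(r)\rel j .
\end{equation}
Extend $h$ by the identity on $\Sf^\Gr$. Let $\A$ have the base domain $\Real$, take over the free domain and the free-sort constants from $\Gr$, and set
\[
	c^\A:=t_{c^\Gr}
	\qquad\text{and}\qquad
	P^\A:=\bigl\{\langle a_1,\dots,a_m\rangle \bigm| \langle h(a_1),\dots,h(a_m)\rangle\in P^\Gr\bigr\}
\]
for base-sort constants $c$ and predicate symbols $P$. Numerals denote themselves, so $\A$ is hierarchic.

Let $\beta$ be a variable assignment over $\A$. Since $h(c^\A)=c^\Gr$ for every constant $c$, the map $h$ sends the value of each term under $\A,\beta$ to its value under $\Gr,h\circ\beta$. Therefore each atom has the same truth value under $\A,\beta$ as under $\Gr,h\circ\beta$. For constraints this is~\eqref{eq:Bounds}, for equations it holds because $h$ is the identity on the free sort, and for the other atoms it is the definition of $P^\A$. Every clause of $N$ is true under $\Gr,h\circ\beta$, and hence under $\A,\beta$.
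\end{proof}

\begin{example}
Condition~\ref{grid:Odd} is what accounts for the density of the reals. Add the clause $c\geq 7\;\|\to\Box$ to the two clauses from Section~\ref{section:Introduction}. The result is unsatisfiable, since a real between $c$ and $7$ would have to lie both inside and outside of $P$. On $\{0,\dots,4\}$, however, we get a model by reading $c$ as $1$, the numeral $7$ as $2$, and $P$ as $\{2,3,4\}$. A grid model cannot close the gap in this way, because there is an even number between any two odd ones.
\end{example}


\section{The Complexity of Satisfiability}\label{section:Complexity}

As in~\cite{VW}, let $\len(N)$ count the occurrences of constants and variables in $N$. Let $|N|$ be the size of the encoding of $N$. We assume that numerals can be compared in polynomial time. This holds for rationals written in binary. Arbitrary reals are fine, too, if the input lists them in ascending order.

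\begin{theorem}\label{theorem:Complexity}
There is a constant $\mathfrak{c}$ such that satisfiability of BSR(SB) clause sets $N$ can be decided in nondeterministic time $|N|^{\mathfrak{c}}\cdot n^{\mathfrak{c}\cdot n}$, where $n:=\max\{2,\len(N)\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:Grid}, the following algorithm is correct.
\begin{enumerate}[label=(\Roman*), noitemsep]
	\item Guess a free domain with at most $n$ elements. Over this domain and $\{0,\dots,2n\}$, guess a value for each constant and a truth table for each predicate symbol of $N$.
	\item Accept if \ref{grid:Odd} and \ref{grid:Order} hold and every clause is true under all assignments to its variables.
\end{enumerate}
A predicate symbol of $N$ has at most $n$ arguments, and a clause has at most $n$ variables. So each table has at most $(2n+1)^n$ entries, and each clause is evaluated at most $(2n+1)^n$ times. The running time is therefore polynomial in $|N|\cdot(2n+1)^n\leq|N|\cdot n^{3n}$.
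\end{proof}

In~\cite{VW}, $\len(N)$ itself serves as the input size. With that convention, and more generally whenever $|N|\leq n^{O(n)}$, the factor $|N|^{\mathfrak{c}}$ is absorbed by enlarging $\mathfrak{c}$. This gives the bound $\mathrm{NTIME}\bigl(\len(N)^{\mathfrak{c}\cdot\len(N)}\bigr)$ stated there for $\len(N)\geq2$. We display the factor because $\len(N)$ counts neither the digits of numerals nor atoms without arguments.

\begin{corollary}\label{corollary:Complete}
Satisfiability of BSR(SB) clause sets is NEXPTIME-complete.
\end{corollary}

\begin{proof}
Membership follows from Theorem~\ref{theorem:Complexity} and $\len(N)\leq|N|$. Lewis~\cite{Lewis} proved that satisfiability of $\exists^*\forall^*$ sentences without equality and function symbols is NEXPTIME-hard. Given such a sentence, replace its existential variables by free-sort constants and apply the usual definitional clause form transformation, which names each subformula of the matrix by a fresh predicate over the universal variables. In polynomial time, this produces an equisatisfiable clause set without constraints.
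\end{proof}


\section{Recovering the Ground Instantiation}\label{section:Instantiation}

Much of the machinery in~\cite{VW} serves a second purpose, namely to keep the number of ground instances small. Following Loos and Weispfenning~\cite{LW}, it ignores upper bounds, and it uses a lower bound only for the variables connected to it. We show that these savings can also be justified in one step.

Let $N$ be a set of variable-disjoint clauses that contains a free-sort constant. Take the least equivalence relation on base-sort variables and base-sort argument positions $\langle P,i\rangle$ that relates each variable to the positions at which it occurs in $N$. We write $[x]$ and $[\langle P,i\rangle]$ for its classes. Let $\alpha_{-\infty}$ and $\alpha_{d+\varepsilon}$, for the base-sort constants $d$ of $N$, be fresh Skolem constants.

\begin{definition}[Instantiation Points and Axioms, after~\cite{VW}]\label{definition:Points}
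For a class $X$, the set $\I_X$ consists of
\begin{enumerate}[label=(\roman*), noitemsep]
	\item the constant $\alpha_{-\infty}$,
	\item all $d$ such that $x=d$ or $x\geq d$ occurs in $N$ for some $x\in X$, and
	\item all $\alpha_{d+\varepsilon}$ such that $x\neq d$ or $x>d$ occurs in $N$ for some $x\in X$.
\end{enumerate}
The set $\Ax$ consists of the following formulas, for all base-sort constants $c$ of $N$ and all fresh constants that lie in some $\I_X$:
\[
	\alpha_{-\infty}<c, \qquad d<\alpha_{d+\varepsilon}, \qquad d<c\;\to\;\alpha_{d+\varepsilon}<c .
\]
The set $N'$ consists of all ground instances of clauses of $N$ in which each base-sort variable $x$ is replaced by an element of $\I_{[x]}$ and each free-sort variable by a free-sort constant of $N$.
\end{definition}

Here we allow base-sort constants as arguments of predicates. Keeping the variable $x$ and adding a constraint $x=d$, as in~\cite{VW}, is equivalent.

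\begin{proposition}\label{proposition:Instantiation}
For $N$ as above, $N$ is satisfiable if and only if $N'\cup\Ax$ is satisfiable.
\end{proposition}

The idea is that constraints occur only as premises. A projection therefore has to keep true constraints true, but it need not keep false ones false. Sending each real to the instantiation point of the strongest lower bound that it satisfies achieves this. The details are in the appendix.


\section{Conclusion and Related Work}\label{section:Conclusion}

The NEXPTIME upper bound for BSR(SB) can be proved like the one for BSR, by guessing a small structure and checking it. The reals leave only two traces in that structure: the constants are odd, and the numerals are in the right order.

The ingredients of Lemma~\ref{lemma:Grid} are old. Passing to a substructure is the classical argument for BSR~\cite{BS,Ramsey}. Defining a model through a projection onto finitely many values is the method of Bradley, Manna and Sipma~\cite{BMS} and of Ge and de Moura~\cite{GdM}, and it also underlies~\cite{VW} and its integer counterpart~\cite{HVW}. The alternation of points and open intervals is familiar from clock regions~\cite{AD}. The observation behind Section~\ref{section:Instantiation} is a form of the closure of monotone SNP without inequality under inverse homomorphisms, cf.~\cite{FV}.

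The closest argument we know is Voigt's~\cite[Section~4]{Voigt}, and the fibers of our map $h$ are essentially his partition of the reals. His procedure works on clause sets in normal form. It guesses a preorder on the constants, realizes it with a solver for linear arithmetic, and then guesses a uniform model over $\Real$. In a grid model, the preorder and the model are a single finite object, and checking it is plain evaluation. Bromberger et al.~\cite{Hammer,SortedHammer} choose test points from intervals and extrapolate models from them, for inputs without base-sort Skolem constants.

These works also obtain results that we do not address. In particular, Voigt admits constraints $x\rel y$ between variables, for which he uses Ramsey theory. Lemma~\ref{lemma:Grid} does not extend to them: the unsatisfiable clause $x>0,\ x<y,\ y<1\;\|\to\Box$ has a $2$-grid model.


\begin{thebibliography}{99}

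\bibitem{AD}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem{BS}
P.~Bernays and M.~Sch\"onfinkel.
Zum Entscheidungsproblem der mathematischen Logik.
\emph{Mathematische Annalen}, 99:342--372, 1928.

\bibitem{BMS}
A.~R. Bradley, Z.~Manna, and H.~B. Sipma.
What's decidable about arrays?
In \emph{VMCAI 2006}, LNCS 3855, pages 427--442. Springer, 2006.

\bibitem{Hammer}
M.~Bromberger, I.~Dragoste, R.~Faqeh, C.~Fetzer, M.~Kr\"otzsch, and C.~Weidenbach.
A Datalog hammer for supervisor verification conditions modulo simple linear arithmetic.
arXiv:2107.03189, 2021.

\bibitem{SortedHammer}
M.~Bromberger, I.~Dragoste, R.~Faqeh, C.~Fetzer, L.~Gonz\'alez, M.~Kr\"otzsch, M.~Marx, H.~K. Murali, and C.~Weidenbach.
A sorted Datalog hammer for supervisor verification conditions modulo simple linear arithmetic.
arXiv:2201.09769, 2022.

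\bibitem{FV}
T.~Feder and M.~Y. Vardi.
Homomorphism closed vs.\ existential positive.
In \emph{LICS 2003}, pages 311--320. IEEE, 2003.

\bibitem{GdM}
Y.~Ge and L.~de~Moura.
Complete instantiation for quantified formulas in satisfiability modulo theories.
In \emph{CAV 2009}, LNCS 5643, pages 306--320. Springer, 2009.

\bibitem{HVW}
M.~Horbach, M.~Voigt, and C.~Weidenbach.
On the combination of the Bernays--Sch\"onfinkel--Ramsey fragment with simple linear integer arithmetic.
arXiv:1705.08792, 2017.

\bibitem{Lewis}
H.~R. Lewis.
Complexity results for classes of quantificational formulas.
\emph{Journal of Computer and System Sciences}, 21(3):317--353, 1980.

\bibitem{LW}
R.~Loos and V.~Weispfenning.
Applying linear quantifier elimination.
\emph{The Computer Journal}, 36(5):450--462, 1993.

\bibitem{Ramsey}
F.~P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society (2)}, 30:264--286, 1930.

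\bibitem{Voigt}
M.~Voigt.
The Bernays--Sch\"onfinkel--Ramsey fragment with bounded difference constraints over the reals is decidable.
arXiv:1706.08504, 2017.

\bibitem{VW}
M.~Voigt and C.~Weidenbach.
Bernays-Sch\"onfinkel-Ramsey with simple bounds is NEXPTIME-complete.
arXiv:1501.07209, 2015. Numbering refers to the version dated June 2015.

\end{thebibliography}


\appendix
\section*{Appendix}

\subsection*{Proof of Proposition~\ref{proposition:Instantiation} (Section~\ref{section:Instantiation})}

\begin{proof}
Let $\A$ be a hierarchic model of $N$. Choose $\delta>0$ smaller than every positive difference between values of base-sort constants of $N$. Interpret $\alpha_{-\infty}$ by a real below all these values, and each $\alpha_{d+\varepsilon}$ by $d^\A+\delta$. Then $\Ax$ holds, and so does every instance of a clause of $N$. The further axioms $d=c\to\alpha_{d+\varepsilon}=\alpha_{c+\varepsilon}$ of~\cite{VW} hold as well, so it makes no difference whether they are included in $\Ax$.

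Conversely, let $\A$ be a hierarchic model of $N'\cup\Ax$. We write constants for their values under $\A$. Given a real $r$, we call $\alpha_{-\infty}$ \emph{eligible}, a base-sort constant $d$ of $N$ eligible if $d\leq r$, and $\alpha_{d+\varepsilon}$ eligible if $d<r$. Let $h_X(r)$ be the largest value of an eligible element of $\I_X$. For every base-sort constant $c$ of $N$ we observe the following.
\begin{enumerate}[label=(\alph*)]
	\item If $r\leq c$, then $h_X(r)\leq c$, and if $r<c$, then $h_X(r)<c$. Indeed, we have $\alpha_{-\infty}<c$, every eligible $d$ is at most $r$, and every eligible $\alpha_{d+\varepsilon}\in\I_X$ is below $c$ by $\Ax$, because $d<r\leq c$.
	\item If $r\geq c$ and $c\in\I_X$, then $h_X(r)\geq c$. If $r>c$ and $\alpha_{c+\varepsilon}\in\I_X$, then $h_X(r)\geq\alpha_{c+\varepsilon}>c$.
\end{enumerate}
Read $=$ as the conjunction of $\leq$ and $\geq$, and $\neq$ as the disjunction of $<$ and $>$. Definition~\ref{definition:Points} supplies the points required in (b). So for every constraint $x\rel c$ in $N$ and every real $r$,
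\begin{equation}\label{eq:Preserve}
	r\rel c \quad\Longrightarrow\quad h_{[x]}(r)\rel c .
\end{equation}

Let $\B$ be the hierarchic interpretation that agrees with $\A$ on the constants of $N$ and whose free domain consists of the values of the free-sort constants. Put a tuple into $P^\B$ if and only if applying $h_{[\langle P,i\rangle]}$ at each base-sort position $i$ turns it into a tuple of $P^\A$.

Suppose that an assignment $\beta$ falsifies a clause $C\in N$ in $\B$. Let $\beta'$ agree with $\beta$ on free-sort variables, and set $\beta'(x):=h_{[x]}(\beta(x))$ for the base-sort variables $x$ of $C$. Under $\A,\beta'$, the ground constraints of $C$ are unchanged and the other constraints remain true by~\eqref{eq:Preserve}. The free atoms keep their truth values, because $[x]=[\langle P,i\rangle]$ whenever $x$ occurs at position $\langle P,i\rangle$. Hence $\beta'$ falsifies $C$ in $\A$. But $\beta'$ maps each base-sort variable $x$ of $C$ to the value of an element of $\I_{[x]}$, and each free-sort variable to the value of a free-sort constant. So $\A$ falsifies a clause of $N'$, a contradiction. Thus $\B$ is a hierarchic model of $N$.
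\end{proof}

\end{document}
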